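# How Far Is the Oracle? Estimating the Best Prompt-Wise Score from a Few Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt-wise model selectors are judged against an oracle that picks the best model for every prompt. The oracle's score must itself be estimated, from $n$ generations by each of $G$ models on each of $T$ prompts. The BALROG paper removes the resulting noise by extrapolating in $n$. We ask how much of it any method can remove. For large pools and $\log T\le G^{o(1)}$, the minimax error is asymptotically $\sqrt{\log G/(8n)}$, apart from the sampling error $T^{-1/2}$. It is attained by subtracting a constant from the naive estimate. With unlimited prompts the error drops to $\log G/(2\pi n)$. Both constants are sharp. The slower rate can be improved only once $T$ reaches $\exp(G^{1/2+o(1)})$. We give an estimator that is optimal for all $n$, $G$ and $T$ up to a factor $O(\log^2G)$.

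## 1 Introduction

Different prompts favour different generative models, and online selectors such as BALROG (Anonymous) learn to exploit this. Their regret is measured against the model with the highest *expected* score on each prompt. In an experiment, expected scores are replaced by averages over a few generations, and the maximum of these averages is biased upwards.

Appendix C.5 of the BALROG paper fits the curve $a+b/\sqrt n$ to the selector's error for $n=1,\dots,5$. It reads the intercept as the true distance to the oracle. The selector's own mean score is easy to estimate, so this raises a question about the benchmark: **how accurately do $n$ generations per model determine the score of the oracle?**

One might expect a large prompt set to make up for a small $n$. It partly does, but the number of prompts required grows very quickly with the number of models.

We make three contributions:

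- With a moderate number of prompts, the best worst-case correction is asymptotically a constant shift (Theorem 4.1).
- With unlimited prompts, the optimal error is of the order of the square of the naive error, with constant $1/(2\pi)$. This also determines how well polynomials of degree $n$ in each variable approximate $\max(x_1,\dots,x_G)$ (Theorem 4.2).
- We determine the error for every number of prompts, up to $O(\log^2G)$, and locate the transition at $\log T=G^{1/2+o(1)}$ (Theorem 4.3).

## 2 Related works

The upward bias of an estimated maximum is known as the optimizer's curse (Smith & Winkler, 2006). For routing benchmarks, Fowler et al. (2026) identify its $\sqrt{\log G/n}$ scale and propose corrections. Chen (2026) distinguishes the oracle studied here from one that sees the realized outputs. Kong et al. (2020) estimate the optimal value in linear contextual bandits. We know of no minimax analysis of the model-free problem for a growing pool.

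The closest results concern populations of binomial parameters. For a single model, Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/n$ and $1/\sqrt{n\log T}$. The multivariate bound of Tian et al. gives order $G/n$ in our problem with unlimited prompts. Noisy population recovery is a two-valued relative, with sample complexity $\exp(\Theta(G^{1/3}))$ at fixed noise and accuracy (De et al., 2020; Polyanskiy et al., 2017). We replace $G/n$ by the sharp $\log G/(2\pi n)$ and show that the exponent in our problem is $1/2$.

Several of our tools are borrowed. Polynomial estimators and moment matching come from Lepski et al. (1999) and Cai & Low (2011). The exponent $1/2$ is that of the approximate degree of OR (Nisan & Szegedy, 1994), and our two-level priors adapt dual block composition (see Bun & Thaler, 2022). We also use truncated likelihood ratios (Ingster, 1997) and multilevel telescoping (Giles, 2008). The extremal kernel in Appendix A.2 is a windowed form of the classical Coulomb wave integral.

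## 3 Problem Definition

There are $G\ge2$ models, and we write $L=\log G$. Prompts $X_1,\dots,X_T$ are independent draws from a law $\mu$. On each prompt, every model is run $n$ times. Given $X_t$, the $Gn$ scores are independent and lie in $[0,1]$, and those of model $g$ have mean $f_g(X_t)$. The target is
$$V=\mathbb E\max_{g}f_g(X).$$

An estimator $\hat V$ is a possibly randomized function of the scores. The minimax error is
$$\mathcal R(n,G,T)=\inf_{\hat V}\ \sup\ \mathbb E|\hat V-V|,$$
where the supremum is over all prompt and score distributions. It is nonincreasing in $T$, and we denote its limit by $\mathcal R(n,G,\infty)$. We impose no margin or smoothness condition; Remark 4.5 discusses smoothness.

The *plug-in estimator* averages, over prompts, the largest empirical mean. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 4 The multilevel estimator

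The estimator treats each prompt separately and averages the results. Fix a prompt with mean vector $x\in[0,1]^G$. Replace each score $Y$ by an independent Bernoulli$(Y)$ bit. This gives $\xi_g\in\{0,1\}^n$ for model $g$, and a vector $\bar\xi$ of empirical means.

If $q$ is a polynomial of degree at most $n$, replacing $x_g^i$ by $\binom{|\xi_g|}{i}/\binom ni$ gives an unbiased estimator $\hat q(\xi_g)$ of $q(x_g)$. Its variance grows with the degree, and second moments multiply across models. We therefore limit both the degree and the number of models in each product.

### 4.1 Smoothing each model

Set
$$D_0=\min\Big\{n,\ \tfrac1{15}\sqrt{n\log T/\sqrt G}\Big\},\qquad D_j=2^{-j}D_0,$$
and let $J$ be the number of indices $j\ge0$ with $D_j\ge\sqrt{nL}$.

For $j<J$, put $\ell=1+\lceil L\rceil$ and $N=\lceil D_j/\ell\rceil$. Let $Z_1,\dots,Z_G$ be independent on $[-\pi,\pi]$, with density proportional to the Jackson kernel
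$$\Big(\frac{\sin(Nt/2)}{N\sin(t/2)}\Big)^{2\ell}.$$
Write $x_g=(1-\cos\vartheta_g)/2$ with $\vartheta_g\in[0,\pi]$, and define
$$x^{(j)}_g=\frac{1-\cos(\vartheta_g+Z_g)}2,\qquad q_{j,u}(x_g)=2\,\mathbb P(x^{(j)}_g>u)-1.$$
The kernel is an even trigonometric polynomial of degree $\ell(N-1)\le D_j$. Hence $q_{j,u}$ is a polynomial of degree at most $D_j$, bounded by $1$ on $[0,1]$. At the last level we set $x^{(J)}=\bar\xi$.

### 4.2 Softening the maximum

Let $\kappa_j=2^j\lceil\sqrt G\rceil$. For ranks $r=1,\dots,G$, define
$$w_j(r)=\Big(\frac{\sin\kappa_j\gamma}{\kappa_j\sin\gamma}\Big)^4,\qquad \sin^2\gamma=\frac{r-1}G .$$
This is a polynomial in $r$ of degree $2\kappa_j-2$. It satisfies $w_j(1)=1$ and $0\le w_j(r)\le16^{-j}(r-1)^{-2}$ for $r\ge2$.

With $x_{(1)}\ge\dots\ge x_{(G)}$ and $Q_j(v)=\sum_{r\le v}w_j(r)$, put
$$M_j(x)=\sum_rw_j(r)\,x_{(r)}=\int_0^1Q_j\big(\#\{g:x_g>u\}\big)\,du .$$
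The integrand is a function of the $G$ signs $2\cdot\mathbf 1\{x_g>u\}-1$. It takes values in $[0,3]$ and has degree at most $2\kappa_j$. Let $a_{j,S}$ be its Fourier coefficients. Then
$$\hat M_{j,i}=\int_0^1\sum_{|S|\le2\kappa_j}a_{j,S}\prod_{g\in S}\hat q_{i,u}(\xi_g)\,du\quad(i<J),\qquad \hat M_{j,J}=M_j(\bar\xi)$$
are unbiased for $\mathbb E M_j(x^{(i)})$. The **multilevel estimator** is the average over prompts of
$$\hat F=\max_g\bar\xi_g+\sum_{j<J}\big(\hat M_{j,j}-\hat M_{j,j+1}\big).$$

### 4.3 Theoretical Analysis

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Theorem 4.1 (Moderately many prompts).** *The plug-in estimator minus $\sqrt{L/(8n)}$ always has error at most $\sqrt{L/(8n)}+1/(2\sqrt T)$. Conversely, if $G\to\infty$, $L=o(n)$ and $\log T\le G^{o(1)}$, then*
$$\mathcal R(n,G,T)\ge(1-o(1))\sqrt{\frac{\log G}{8n}}.$$

**Theorem 4.2 (Unlimited prompts).** *For all $n$ and $G$, $\mathcal R(n,G,\infty)\asymp\min\{1,L/n\}$. If $G\to\infty$ and $L=o(n)$, then*
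$$\mathcal R(n,G,\infty)=(1+o(1))\,\frac{\log G}{2\pi n}.$$
*Both statements also hold for the error $\mathcal E(n,G)$ of best uniform approximation of $\max_gx_g$ on $[0,1]^G$ by polynomials of degree at most $n$ in each variable.*

**Theorem 4.3 (Any number of prompts).** *Let*
$$\Psi=\min\Bigg\{1,\ \frac Ln+\frac{L}{\sqrt{n\,(L+\log T/\sqrt G)}}\Bigg\}.$$
*For all $n,G,T$,*
$$c\,\big(T^{-1/2}+L^{-2}\Psi\big)\le\mathcal R(n,G,T)\le C\,\big(T^{-1/2}+\Psi\big),$$
*and the multilevel estimator attains the upper bound. The factor $L^{-2}$ can be replaced by $\delta^2$ if $\log T\le G^{1/2-\delta}$ with $0<\delta\le1/2$, and by $1$ if $\log T\ge n\sqrt G$.*

**Remark 4.4.** The plug-in rate is therefore optimal up to $T=\exp(G^{1/2-\delta})$, for every fixed $\delta>0$. On the other side, $\Psi=o(\sqrt{L/n})$ as soon as $\log T\gg\sqrt G\log G$ and $n\gg L$. For fixed $G$, Theorem 4.3 gives the exact order in $n$ and $T$.

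**Remark 4.5.** In high dimension, Lipschitz rewards and access to the prompts do not help. Take uniform prompts on $\{0,1\}^d$ with the sup metric. BALROG's dimension and Lipschitz assumptions then hold for all reward functions.

Given any instance, attach to each vertex the score distributions of an independently drawn prompt. Unless a vertex is drawn twice, the scores have their original law and are independent of the vertices. The value changes by at most $2^{-d/2}$ in expectation. So estimators that see the prompts have minimax error at least $\mathcal R-T^22^{-d}-2^{-d/2}$. This exceeds $\mathcal R/2$ once $d\ge3\log_2T+C$.

## 5 Evaluation

We run no experiments, but there is an exact example at the sizes used for BALROG, $G=6$ and $n=5$. Scores are binary, as in that paper's question-answering task.

One model has mean $(2+\sqrt3)/4$ on every prompt. The other five have independent means $(1-\cos\vartheta)/2$, with $\vartheta$ uniform on six points of the circle:

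| Support of $\vartheta$ | Oracle score $V$ |
|---|---|
| odd multiples of $\pi/6$ | $(2+\sqrt3)/4\approx0.933$ |
| even multiples of $\pi/6$ | $1-(5/6)^5(2-\sqrt3)/4\approx0.973$ |

Six equally spaced points integrate trigonometric polynomials of degree five exactly. The scores therefore have the same law in both instances. Always using the first model is optimal in one instance and loses $0.04$ per prompt in the other. No number of prompts can tell the two score distributions apart.

## 6 Conclusion

In the worst case, extrapolation cannot remove the $n^{-1/2}$ error in the oracle's score without about $\exp(\sqrt G)$ prompts. Even with unlimited prompts, an error of $\log G/(2\pi n)$ remains. These results do not show that the fitted intercept of BALROG is wrong. They show that the accuracy of such a fit depends on further assumptions about the scores. The factor $\log^2G$ in the intermediate range of Theorem 4.3 remains open, as does the effect of a margin condition.

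## References

- Anonymous. BALROG: Contextual bandits meets active learning for online generative model selection. Under review.
- M. Bun and J. Thaler. Approximate degree in classical and quantum computing. *Found. Trends Theor. Comput. Sci.*, 2022.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- T.-R. Chen. What does a routing oracle measure under stochastic decoding? arXiv:2607.03436, 2026.
- A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.
- B. Fowler et al. The capability frontier: Benchmarks miss 82% of model performance. arXiv:2606.26836, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
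- W. Kong, G. Valiant and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- J. Smith and R. Winkler. The optimizer's curse. *Management Science*, 2006.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

# Appendix

## A The upper bounds

### A.1 Upper bound in Theorem 4.1

Each empirical mean is sub-Gaussian with variance proxy $1/(4n)$. The bias of the plug-in estimator thus lies in $[0,\sqrt{L/(2n)}]$, and the shift centres this interval. The standard deviation is at most $1/(2\sqrt T)$. ∎

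### A.2 Sharp upper bound in Theorem 4.2

A polynomial of degree at most $n$ in each variable has a bounded unbiased estimator, so $\mathcal R(n,G,\infty)\le\mathcal E(n,G)$. We bound $\mathcal E$ by adding band-limited noise with a very thin upper tail to each coordinate.

Fix $\beta\in(0,\pi/2)$, $\eta\in(0,1)$ and an integer $b\ge2$. In this subsection, constants may depend on them. Put $\tau=L/(2\beta)$ and
$$\psi(t)=\int_{-1}^1e^{itv-i\tau\operatorname{artanh}v}(1-v^2)^b\,dv=\int_{\mathbb R}\frac{e^{it\tanh s-i\tau s}}{\cosh^{2b+2}s}\,ds .$$
By Plancherel's identity, $\|\psi\|_2$ does not depend on $\tau$. Let $S$ have density $|\psi|^2/\|\psi\|_2^2$.

**Concentration.** Plancherel's identity, applied to the derivative of $e^{-i\tau(\operatorname{artanh}v-v)}(1-v^2)^b$, gives
$$\mathbb E(S-\tau)^2\le C+\eta_b^2\tau^2,\qquad \eta_b^2=\frac{\int_{-1}^1 v^4(1-v^2)^{2b-2}\,dv}{\int_{-1}^1(1-v^2)^{2b}\,dv}.$$
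Here $\eta_b\to0$ as $b\to\infty$.

**Tail.** For $t<0$, move the $s$-contour to $\operatorname{Im}s=-\beta$. On this line, $\chi=|\cosh s|^{-2}$ is bounded and integrable, and $\operatorname{Im}\tanh s=-\frac12\chi\sin2\beta$. The integrand has modulus
$$e^{-\beta\tau}\chi^{b+1}e^{-|t|\chi\sin(2\beta)/2}\le Ce^{-\beta\tau}(1+|t|)^{-b}\chi .$$
Hence $\mathbb ES_-\le Ce^{-2\beta\tau}=C/G$.

**Approximation.** Let $\sigma=(1-\eta)n$, and let $Z_1,\dots,Z_G$ be independent copies of $2(\tau-S)/\sigma$. Then
$$\mathbb E(Z_1)_-\le\frac2\sigma(\eta_b\tau+C),\qquad\mathbb E(\max_gZ_g)_+\le\frac2\sigma(\tau+C).$$
Let $\Upsilon$ be their distribution function. For $y\in[-1,1]^G$, the quantity
$$A(y)=1-\int_{-1}^1\prod_g\Upsilon(u-y_g)\,du$$
is the expectation of $\max_g(y_g+Z_g)$ clipped to $[-1,1]$. So $A(y)-\max_gy_g$ lies in the fixed interval $[-\mathbb E(Z_1)_-,\ \mathbb E(\max_gZ_g)_+]$.

The density of $Z_1$ has spectrum in $[-\sigma,\sigma]$. Thus $\Upsilon$ is entire of exponential type at most $\sigma$. Since it is bounded by $1$ on $\mathbb R$, we have $|\Upsilon(z)|\le e^{\sigma|\operatorname{Im}z|}$.

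Choose $t>0$ with $(1-\eta)\sinh t<t$. By Bernstein's ellipse bound, the degree-$n$ Chebyshev truncation of $y\mapsto\Upsilon(u-y)$ has error at most $2e^{\sigma\sinh t-nt}/(e^t-1)\le Ce^{-cn}$, uniformly in $u$. Substituting these truncations changes $A$ by $O(Ge^{-cn})=o(1/n)$.

Finally, subtract the midpoint of the interval and rescale by $x=(1+y)/2$. This gives
$$\mathcal E(n,G)\le(1+o(1))\frac{(1+\eta_b)L}{4\beta(1-\eta)n}.$$
Now let $b\to\infty$, $\beta\to\pi/2$ and $\eta\to0$. ∎

### A.3 Upper bound in Theorem 4.3

If $J=0$, then $n<L$ or $\log T/\sqrt G<225L$. The estimator is then the plug-in estimator applied to the bits, and its bias is at most $\min\{1,\sqrt{L/n}\}\le C\Psi$.

Assume now that $J\ge1$. Then $\sqrt{nL}\le D_0\le n$, and $L/D_0\le C\Psi$.

**Bias.** The Jackson kernel is at most $\min\{1,(\pi/(N|t|))^{2\ell}\}$, and it is at least $(2/\pi)^{2\ell}$ for $|t|\le\pi/N$. Hence $\mathbb E|NZ_g/\pi|^{2\ell-2}\le2(\pi/2)^{2\ell}$. Since $2\ell-2\ge2L$, we get $\mathbb E\max_g|Z_g|\le C/N$. Therefore
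$$\mathbb E\|x^{(j)}-x\|_\infty\le CL/D_j\qquad(0\le j\le J).$$
For $j=J$, this follows from the sub-Gaussian bound $\sqrt{L/n}$ and from $D_J<\sqrt{nL}$.

The function $E_j=M_j-\max$ is $2\cdot16^{-j}$-Lipschitz in the sup norm. Telescoping gives
$$F(x):=\mathbb E[\hat F\mid x]=\mathbb E\max_gx_g^{(0)}+\sum_{j<J}\mathbb E\big[E_j(x^{(j)})-E_j(x^{(j+1)})\big].$$
Consequently,
$$|F(x)-\max_gx_g|\le\frac{CL}{D_0}\Big(1+\sum_j16^{-j}2^j\Big)\le\frac{CL}{D_0}.$$

**Variance.** Fix $j<J$ and $i\in\{j,j+1\}$ with $i<J$. Put $\kappa=\kappa_j\ge2$ and $B=D_j^2/n\ge L$. Parseval's identity and Cauchy–Schwarz give $\sum_S|a_{j,S}|\le3(G+1)^\kappa$.

In each product, replace the independent factors by their means one at a time. By Lemma A.1 below and Minkowski's inequality, the standard deviation of $\hat M_{j,i}$ given $x$ is at most
$$3(G+1)^\kappa\cdot2\kappa\,e^{8\kappa B}\cdot\frac{7e^{30B}}{\sqrt n}\le\frac{21e^{26\kappa B}}{\sqrt n}\le\frac{21\,T^{1/4}}{\sqrt n}.$$
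The last step uses $\kappa B\le2\sqrt GD_0^2/n\le\frac2{225}\log T$.

The remaining terms of $\hat F$ are bounded, as is $F$. Also $J\le D_0/\sqrt{nL}\le\sqrt{\log T}$. The average over $T$ prompts therefore has standard deviation at most
$$\frac C{\sqrt T}+\frac{C\sqrt{\log T}}{T^{1/4}\sqrt n}\le\frac C{\sqrt T}+\frac{C}{\sqrt{n\log T}}\le\frac C{\sqrt T}+\frac{CL}{D_0}.$$
This proves the upper bound.

The function $F$ is the expectation of a function of the bits, so it has degree at most $n$ in each variable. Taking $T$ large in the bias bounds also gives $\mathcal E(n,G)\le C\min\{1,L/n\}$, as claimed in Theorem 4.2. ∎

### A.4 Variance inequality

**Lemma A.1.** *Let $j<J$, $D=D_j$ and $q_u=q_{j,u}$. For $n$ independent Bernoulli$(x)$ bits,*
$$\mathbb E\hat q_u^2\le e^{8D^2/n},\qquad\int_0^1\sqrt{\operatorname{Var}\hat q_u}\,du\le\frac{7e^{30D^2/n}}{\sqrt n}.$$

*Proof.* The cases $x\in\{0,1\}$ are trivial. Otherwise, put $v=\sqrt{x(1-x)}$.

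Let $R$ be a polynomial of degree at most $D$, with values in a Banach space and norm at most $1$ on $[0,1]$. Bernstein's growth lemma gives $\|R(\zeta)\|\le e^{Dt}$, where $t\geq0$ and $\cosh t=|\zeta|+|1-\zeta|$. For $\zeta=x+vz$, the inequality $\sqrt{A^2+s}\le A+s/(2A)$ yields
$$|\zeta|+|1-\zeta|\le1+|z|^2/2\le\cosh|z|.$$
So $\|R(x+vz)\|\le e^{D|z|}$. By Cauchy's estimate, the coefficient of $z^i$ has norm at most $(eD/i)^i$, read as $1$ for $i=0$.

Write $q_u(x+vz)=\sum_ic_i(u)z^i$. Expanding the symmetric function $\hat q_u$ in the orthonormal products of standardized bits gives
$$\operatorname{Var}\hat q_u=\sum_{i\ge1}c_i(u)^2\Big/\binom ni .$$
Since $\binom ni\ge(n/i)^i$, we obtain $\mathbb E\hat q_u^2\le1+\sum_{i\ge1}(e^2D^2/(ni))^i\le e^{8D^2/n}$.

For the second bound, let $x,x'$ have angles $\vartheta,\vartheta'$. Using the same noise for both shows that $\int_0^1|q_u(x')-q_u(x)|\,du\le|\vartheta'-\vartheta|$. Concavity of the sine gives $|x'-x|\ge v|\vartheta'-\vartheta|/2$. Hence the $L^1(du)$-valued polynomial
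$$x'\mapsto v\,\frac{q_u(x')-q_u(x)}{x'-x}$$
has norm at most $2$ on $[0,1]$. It follows that $\|c_{i+1}\|_1\le2(eD/i)^i$.

Using $(i+1)^{i+1}\le e\,2^ii^i$, the integral in the statement is at most
$$\sum_{i\ge0}\|c_{i+1}\|_1\Big(\frac{i+1}n\Big)^{\frac{i+1}2}\le\frac{2\sqrt e}{\sqrt n}\sum_{i\ge0}2^{-i}\Big(\frac{(8e^2D^2/n)^i}{i!}\Big)^{1/2}\le\frac{7e^{30D^2/n}}{\sqrt n}.\qquad∎$$

## B The lower bounds

All scores in this appendix are Bernoulli. We use Le Cam's two-point bound. If two instances have values $V_0,V_1$, and their single-prompt score laws are at total variation distance at most $\eta$, then
$$\mathcal R(n,G,T)\ge\tfrac12|V_1-V_0|(1-T\eta).\tag{1}$$
Taking all means equal to one random bit reduces the problem to estimating a Bernoulli parameter. This gives $\mathcal R\ge c/\sqrt T$.

### B.1 Hiding whether a good model exists

In our instances, each prompt draws a parameter $\theta\in[0,1]$. Each of $m$ models is then independently "good" with probability $p\theta$. Some model is good with probability $\Phi(\theta)=1-(1-p\theta)^m$. For two laws $\rho_0,\rho_1$ of $\theta$, write $\Gamma=\int\Phi\,d(\rho_1-\rho_0)$.

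**Lemma B.1.** *For each integer $k\ge0$, there are laws $\rho_0,\rho_1$ with equal moments up to order $k$ such that*
$$\Gamma\ge1-e^{-u}-\frac{2uk^2}{mp}\qquad\text{for all }0<u\le mp.$$
*In particular, $\Gamma\ge\frac12\min\{1,mp\}$ for $k=\lfloor\sqrt{mp}/4\rfloor$. Also, $\Gamma\to1$ if $mp\to\infty$ and $k^2=o(mp)$.*

*Proof.* Let $P$ be the best approximation of degree $k$ to $\Phi$ on $[0,1]$, with error $E\le1/2$. By Hahn–Banach duality, the largest possible $\Gamma$ is $2E$. Since $|P-1/2|\le1$, Markov's inequality for polynomials gives $|P'|\le2k^2$. At $\theta=u/(mp)$,
$$1-e^{-u}\le\Phi(\theta)-\Phi(0)\le2E+2k^2\theta .$$
For the two consequences, take $u=\min\{1,mp\}$, or let $u$ grow slowly. ∎

**Lemma B.2.** *Let $P_0$ and $P_1=(1+h_1+h_2)P_0$ be probability laws on a finite set, with $\int h_2\,dP_0=0$. Suppose that*
$$\varepsilon:=m\|h_1\|_{L^1(P_0)}+\sqrt m\,\|h_2\|_{L^2(P_0)}\le\tfrac12 .$$
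*If $\rho_0,\rho_1$ have equal moments up to order $k$, then the two mixtures $\int((1-\theta)P_0+\theta P_1)^{\otimes m}\,d\rho_b(\theta)$ are at total variation distance at most $\varepsilon^{k+1}$.*

*Proof.* Expand the density with respect to $P_0^{\otimes m}$ in powers of $\theta$. In the coefficient of $\theta^j$, group the terms by the set of coordinates that carry $h_1$. Products of $h_2$ over distinct sets are orthogonal. So this coefficient has $L^1$ norm at most
$$\sum_{i\le j}\binom mi\|h_1\|_1^i\binom m{j-i}^{1/2}\|h_2\|_2^{j-i}\le\varepsilon^j .$$
The powers $j\le k$ cancel, and the distance is at most $\frac12\sum_{j>k}\varepsilon^j\le\varepsilon^{k+1}$. ∎

### B.2 Lower bound in Theorem 4.1

Fix $\varrho\in(0,1)$ and put
$$\Delta=\varrho\sqrt{\frac L{2n}},\quad\delta=\frac{(1-\varrho)^2}5,\quad m=G,\quad p=G^{\delta-1},\quad k=\lfloor G^{\delta/3}\rfloor .$$
Good models have mean $1/2+\Delta$, and the others have mean $1/2$. Lemma B.1 gives $V_1-V_0=(1-o(1))\Delta$.

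Let $P_0$ and $Q$ be the laws of the $n$ scores of an ordinary and a good model, and let $\Lambda=dQ/dP_0$. Under $Q$, $\log\Lambda$ has mean $(\varrho^2+o(1))L$. It is a sum of $n$ independent terms, each with range $(4+o(1))\Delta$. By Hoeffding's inequality, the event $A=\{\Lambda>G^\varrho\}$ satisfies $Q(A)\le G^{-(1-\varrho)^2/4+o(1)}$.

Apply Lemma B.2 to $P_1=(1-p)P_0+pQ$, with
$$h_1=p(\Lambda\mathbf 1_A-Q(A)),\qquad h_2=p(\Lambda\mathbf 1_{A^c}-Q(A^c)).$$
We have $G\|h_1\|_1\le2G^\delta Q(A)\to0$ and $G\|h_2\|_2^2\le G^{2\delta-1+\varrho}\to0$. The distance is therefore eventually at most $2^{-k}=o(1/T)$. Use (1) and let $\varrho\to1$. ∎

### B.3 Hiding a good model among the others

For the remaining bounds, ordinary models receive random means chosen to mask the good ones. We use the coordinate $y\in[-1,1]$. Most means lie below $-a$, and a very small mass above $a$ helps to match moments.

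**Lemma B.3.** *Let $D\ge1$ be an integer, $0<a\le1/2$, $H\ge0$ and $0<\phi<\pi$. Put $I=[-1,-a]\cup[a,1]$ and*
$$y_0=-a\cos\phi,\qquad r=\sqrt{\frac{1-a}{1+a}},\qquad p=\frac12\exp\Big(-\frac{Da\sin\phi+H\phi/\pi}{r}\Big).$$
*There are probability laws $\nu_0,\nu_1$ with equal moments up to order $D$, such that $\nu_0$ and $\nu_1-p\delta_{y_0}$ are nonnegative measures on $I$, and $\int_{[a,1]}y\,d\nu_b\le ae^{-H}$ for $b=0,1$.*

*Proof.* Let $w=1$ on $[-1,-a]$ and $w(y)=e^Hy/a$ on $[a,1]$. We first show that a polynomial $q$ of degree at most $D$ with $|q|\le w$ on $I$ satisfies $|q(y_0)|\le1/p$.

The Green function $\mathfrak g$ of $\mathbb C\setminus I$ with pole at infinity is given by
$$\cosh2\mathfrak g(z)=\frac{|z^2-1|+|z^2-a^2|}{1-a^2}.$$
In particular, $\mathfrak g(y_0)\le\sinh\mathfrak g(y_0)=a\sin\phi/\sqrt{1-a^2}\le a\sin\phi/r$. The function $v=\log|q|-D\mathfrak g$ is subharmonic and bounded above off $I$. By the maximum principle, $v\le H+\log(1/a)$ everywhere.

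Now consider $\Omega=\mathbb C\setminus\{y\in\mathbb R:|y|\ge a\}$. On its boundary, $v\le0$ on $[-1,-a]$, and $v\le H+\log|y/a|$ elsewhere. Let $\omega$ be the harmonic measure of this second part. The function $\log|1+\sqrt{1-z^2/a^2}|$ is harmonic and nonnegative on $\Omega$, with boundary values $\log|y/a|$. A second use of the maximum principle gives
$$v(y_0)\le H\omega(y_0)+\log2 .$$

The map $z\mapsto\sqrt{(a+z)/(a-z)}$ sends $\Omega$ to the right half-plane. It sends the two sides of $[-1,-a]$ to $[-ir,ir]$, and $y_0$ to $\tan(\phi/2)$. Hence, by concavity of $\arctan$,
$$\omega(y_0)=\frac2\pi\arctan\frac{\tan(\phi/2)}r\le\frac\phi{\pi r}.$$
Combining these estimates proves $|q(y_0)|\le1/p$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $I$ with $\int w\,d|\lambda|\le1/p$ and $q(y_0)=\int q\,d\lambda$ for all $q$ of degree at most $D$. Put $c_0=1-p\lambda_+(I)\ge0$. The laws
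$$\nu_0=p\lambda_++c_0\delta_{-a},\qquad\nu_1=p\delta_{y_0}+p\lambda_-+c_0\delta_{-a}$$
have the required properties. ∎

**The instances.** Let $m=G-1$ and fix a scale $W\in(0,1]$. A prompt draws $\theta\sim\rho_b$, and then draws $y_1,\dots,y_m$ independently from $(1-\theta)\nu_0+\theta\nu_1$. The last model has $y_G=-a$. The mean scores are $(1+Wy_g)/2$.

The quantity $a+\max_gy_g$ is at least $a(1-\cos\phi)\mathbf 1\{\text{some }y_g=y_0\}$. It exceeds this by at most $\sum_g2y_g\mathbf 1\{y_g\ge a\}$. Therefore
$$V_1-V_0\ge\frac{Wa}2\Big[(1-\cos\phi)\,\Gamma-2me^{-H}\Big].\tag{2}$$

### B.4 Sharp lower bound in Theorem 4.2

Fix $\phi\in(0,\pi)$, and take
$$D=n,\quad W=1,\quad H=L+\log L,\quad a=\frac H{\pi n},\quad\rho_b=\delta_b .$$
The first $n$ moments of $\nu_0$ and $\nu_1$ agree, so the two score laws coincide.

We have $r\to1$ and $p=\frac12\exp(-H(\phi+\sin\phi)/(\pi r))$. Since $\phi+\sin\phi<\pi$, it follows that $mp\to\infty$ and $\Gamma\to1$. Also $me^{-H}\to0$. By (1) and (2),
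$$\mathcal R(n,G,\infty)\ge(1-\cos\phi-o(1))\frac L{4\pi n}.$$
Let $\phi\to\pi$. ∎

### B.5 Lower bounds in Theorem 4.3

For $s\in[1/2,L]$, define
$$K_s=L+\frac{\log T}{\sqrt{Ge^{-s}}},\qquad\Psi_s=\min\Big\{1,\frac Ln+\frac L{\sqrt{nK_s}}\Big\}.$$
We prove that
$$\mathcal R(n,G,T)\ge c\,(s/L)^2\,\Psi_s.\tag{3}$$
In the instances of Section B.3, take
$$H=30L,\quad\phi=\frac s{2H},\quad D=\min\{n,\lceil20K_s\rceil\},\quad a=\min\Big\{\frac12,\frac H{\pi D}\Big\},\quad W=\frac15\sqrt{\frac Dn}.$$

**Separation.** Since $r\ge1/\sqrt3$, we have $p\ge e^{-s}/2$ and $mp\ge Ge^{-s}/4\ge1/4$. Use Lemma B.1 with $k=\lfloor\sqrt{mp}/4\rfloor$. Then $\Gamma\ge1/8$ and $k+1\ge\sqrt{Ge^{-s}}/8$. The bracket in (2) is at least
$$\frac{s^2}{96H^2}-2G^{-29}\ge\frac{s^2}{192H^2}.$$
If $n\ge L$, then $D\ge L$ and $Wa\ge cL/\sqrt{nD}\ge c\Psi_s$. If $n<L$, then $D=n$ and $Wa\ge c$. In both cases, $V_1-V_0\ge c(s/L)^2\Psi_s$.

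**Indistinguishability.** Let $P_b$ be the law of one model's scores when $y\sim\nu_b$. If $D=n$, then $P_0=P_1$.

Otherwise, $D\ge20K_s$. Given $y$, the density of the $n$ bits with respect to the uniform law has Fourier coefficients $(Wy)^{|S|}$. By Parseval's identity and moment matching,
$$\|P_1-P_0\|_1^2\le4\sum_{j>D}\binom njW^{2j}\le4\sum_{j>D}9^{-j}\le e^{-2D}.$$
Lemma B.2 with $h_2=0$ bounds the single-prompt distance by $(Ge^{-20K_s})^{k+1}\le1/(2T)$. Now (1) gives (3).

**Choice of $s$.**

- Taking $s=1/2$ gives $\mathcal R\ge c\Psi/L^2$.
- If $\log T\le G^{1/2-\delta}$, take $s=\max\{1/2,2\delta L\}$. Then $K_s\le3L$, so $\mathcal R\ge c\delta^2\Psi$.
- Taking $s=L$ gives $\mathcal R\ge c\min\{1,L/n\}$ for every $T$. This is the remaining claim of Theorem 4.2, and it is at least $c\Psi$ when $\log T\ge n\sqrt G$.

Together with $\mathcal R\ge c/\sqrt T$, these bounds complete the proof. ∎
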